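\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hilb}[1]{\mathcal{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Ket}[1]{|#1\rangle\!\rangle}
\newcommand{\Fest}{F_{\mathrm{est}}}
\newcommand{\Irr}{\mathsf{S}}
\def\qed{$\,\blacksquare$\par}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Optimal Quantum Learning of a Unitary from the Plancherel Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Bisio, Chiribella, D'Ariano, Facchini, and Perinotti states
that the best way to store and later retrieve a unitary drawn from a
compact group is to call it in parallel, estimate it, and apply the
estimate. We give a short proof of this theorem in its full generality.
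The fidelity of an arbitrary learning machine is the squared norm of a
vector-valued function on the group. One application of the
Cauchy--Schwarz inequality bounds each Fourier coefficient of this
function, and the squared bounds add up to the fidelity of an estimation
strategy. The machine is never symmetrized or brought to a normal form.
The optimality of parallel storage, of the input state, and of the
measurement all follow from the same inequality, which also covers any
number of output copies, nonidentical representations, and inversion.
\end{abstract}
\maketitle

\section{Introduction}

Does one need a quantum memory in order to remember a quantum gate?
Imagine that a device performing an unknown unitary can be called $N$
times and is then taken away, and that the $M$ systems on which the
unitary should act arrive only afterwards. A machine for this task has
two parts: a storing circuit, which makes the calls and leaves a state in
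a memory, and a retrieving channel, which acts on the memory and on the
new systems. Storing gates in states was studied by Vidal, Masanes, and
Cirac \cite{vidal}, and the task is also known as \emph{quantum learning}
of a unitary.

The calls may be adaptive and the retrieval may be coherent. Bisio,
Chiribella, D'Ariano, Facchini, and Perinotti \cite{learning} proved that
neither freedom helps when the unitary is drawn uniformly from a compact
group. It is optimal to apply the calls in parallel to a state of a simple
form, measure the result, and perform the estimated unitary. Their theorem
is used in recent work on port-based teleportation \cite{pbt} and on
unitary tomography \cite{tomography}.

The proof in Ref.~\cite{learning}, presented again in
Ref.~\cite{networks}, is a chain of reductions. The machine is described
by a quantum comb \cite{combs} and averaged over two copies of the group.
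A purification of the averaged comb makes the storage parallel, and a
second purification argument fixes the form of the input state. The
retrieving channel is then averaged in turn, and its Choi operator is
split into blocks by two Clebsch--Gordan decompositions. Finally, the
blocks are bounded and compared with those of the estimation strategy.
Related equivalences between estimation, parallel transposition, and
parallel inversion were obtained for ${\rm SU}(d)$ in
Ref.~\cite{quintino}, also in the language of Choi operators. We know of
no proof of the general theorem that avoids such reductions.

Here we show that all of them can be omitted. We attach to an arbitrary
storing circuit a probability distribution, the Fourier weights of its
memory state, and we prove directly that no retrieval beats the estimation
strategy built on that distribution. The tools are Stinespring dilation,
Schur's lemma and orthogonality relations, and the Cauchy--Schwarz
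inequality.

Several ingredients are borrowed. That the final state of a query circuit
is a polynomial in the oracle is the basis of the polynomial method
\cite{beals}; see Ref.~\cite{vandam} for phase estimation and
Ref.~\cite{copeland} for a counterpart with oracles from a finite group.
The estimation strategy and its evaluation by characters come from
Ref.~\cite{entest}, and the Fourier view of group estimation was developed
in Ref.~\cite{hayashi}. Writing a fidelity as the squared norm of an
environment vector, split into orthogonal components labeled by
irreducible representations, also occurs in recent work on the different
problem of transposing a unitary \cite{transposition}. The theorem and the
formula for the optimal fidelity belong to Ref.~\cite{learning}, where
Schur's lemma is likewise used to evaluate a partial trace. Our
contribution is the direct bound for an arbitrary machine,
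Lemma~\ref{lem:bound}, which replaces the chain of reductions.

Section~\ref{sec:notation} fixes the notation and recalls the textbook
facts we need. Section~\ref{sec:optimization} contains the proof, first
for one output copy (Subsec.~\ref{sec:one}) and then for several
(Subsec.~\ref{sec:many}). Inversion is treated in
Sec.~\ref{sec:inversion}, and Sec.~\ref{sec:conclusions} closes the paper.

\section{Notation and Fourier framework}\label{sec:notation}

For operators we write $\langle A,B\rangle=\Tr[A^\dagger B]$ and
$\|A\|^2=\langle A,A\rangle$. The vector
$\Ket{A}=\sum_{a,b}A_{ab}\ket{a}\ket{b}$ satisfies
$\langle\!\langle A\Ket{B}=\langle A,B\rangle$. If $Z$ maps
$\hilb H\otimes\hilb A$ to $\hilb H\otimes\hilb B$, its partial trace
$\Tr_{\hilb H}Z=\sum_n(\bra n\otimes I)Z(\ket n\otimes I)$ maps $\hilb A$
to $\hilb B$, and
\begin{equation}\label{eq:ptrace}
\langle X,\Tr_{\hilb H}Z\rangle=\langle I_{\hilb H}\otimes X,Z\rangle .
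\end{equation}

Let $G$ be a compact group, possibly finite, with normalized Haar measure
$\mathrm{d}g$. Representations are continuous, unitary, and
finite-dimensional, so each is an orthogonal sum of irreducible ones
(irreps). The inequivalent irreps are denoted by $U^j$, with space
$\hilb H_j$, identity $I_j$, dimension $d_j$, and character
$\chi_j(g)=\Tr U^j_g$. Schur's lemma says that an operator commuting with
an irrep is a multiple of the identity. The orthogonality relations say
that the functions $\sqrt{d_j}\,(U^j_g)_{ab}$ are orthonormal in $L^2(G)$.
Consequently the $\chi_j$ are orthonormal, and $U^j$ occurs
$\int\chi_j^*\,\xi\dd g$ times in a representation with character $\xi$
\cite{folland}.

We call a vector-valued function $g\mapsto\ket{v_g}$ a \emph{polynomial}
if it is a finite sum of fixed vectors multiplied by matrix elements of
representations. Its Fourier coefficient at a representation $W$,
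\emph{not necessarily irreducible}, is the operator
\begin{equation}\label{eq:fourier}
\widehat v(W)=\int\ket{v_g}\otimes W_g^\dagger\dd g .
\end{equation}
The vector entries of $\sqrt{d_j}\,\widehat v(U^j)$ are the coefficients
of $v$ on the orthonormal functions $\sqrt{d_j}\,(U^j_g)_{ab}$. This gives
the Plancherel formula
\begin{equation}\label{eq:plancherel}
\int\|v_g\|^2\dd g=\sum_j d_j\,\|\widehat v(U^j)\|^2 ,
\end{equation}
with finitely many nonzero terms. We call the $j$-th term the
\emph{weight} of $v$ at $j$. It is the mean squared norm of the part of
$v$ formed by the matrix elements of $U^j$.

\section{Optimization of the learning machine}\label{sec:optimization}

The unknown element $g$ is drawn from the Haar measure, and the machine is
given $N$ calls to a representation $U_g$ on $\mathbb C^d$. We write
$\Irr$ for the set of irreps contained in $U^{\otimes N}$. The proof has
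three steps: \emph{(i)} the storage defines a probability distribution on
$\Irr$, \emph{(ii)} this distribution bounds the fidelity of every
retrieval, and \emph{(iii)} estimation attains the bound.

\subsection{The case of one output copy}\label{sec:one}

The machine must reproduce one use of a target $V_g$. The basic case is
$V=U$, but we allow $V$ to be any representation of $G$, with space
$\hilb H$, dimension $D$, and character $\chi$.

Dilate every operation of the storing circuit, including measurements and
feed-forward, to an isometry. Keep the added systems in the memory
$\hilb M$, where the retrieving channel may ignore them. The stored state
is then a unit vector
\begin{equation}\label{eq:memory}
\ket{\varphi_g}=T_N(U_g\otimes I)\cdots T_1(U_g\otimes I)\ket{0},
\end{equation}
where the isometries $T_n$ and the state $\ket0$ do not depend on $g$.
Likewise, dilate the retrieving channel to an isometry
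$R:\hilb M\otimes\hilb H\to\hilb H\otimes\hilb E$, independent of $g$. The
dimensions of $\hilb M$ and of the environment $\hilb E$ are unrestricted.

For an orthonormal basis $\{\ket a\}$ of $\hilb E$, the retrieved channel
has Kraus operators $C_a=(I\otimes\bra a)R(\ket{\varphi_g}\otimes I)$. Its
channel fidelity with the target is
$D^{-2}\sum_a|\Tr[C_aV_g^\dagger]|^2$. The figure of merit is the average
of this quantity over $g$, that is,
\begin{equation}\label{eq:fidelity}
\begin{split}
F&=\frac1{D^2}\int\|e_g\|^2\dd g,\\
\ket{e_g}&=\Tr_{\hilb H}\big[R\,(\ket{\varphi_g}\otimes V_g^\dagger)\big]
\in\hilb E .
\end{split}
\end{equation}
The output fidelity averaged over pure input states equals $(DF+1)/(D+1)$
\cite{horodecki}, so it has the same maximizers.

\begin{lemma}[Weights of the memory]\label{lem:weights}
For every storing circuit, $\varphi$ is a polynomial, and its weights
$p_j=d_j\|\widehat\varphi(U^j)\|^2$ form a probability distribution
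supported on $\Irr$.
\end{lemma}

\emph{Proof.} Equation~(\ref{eq:memory}) is linear in each of the $N$
occurrences of $U_g$. Hence it is linear in the matrix elements of
$U_g^{\otimes N}$, which are combinations of those of $U^j_g$ with
$j\in\Irr$. The weights sum to one by Eq.~(\ref{eq:plancherel}). \qed

\medskip
We next compare the Fourier coefficients of $e$ with those of $\varphi$.
Let $m_{Kj}=\int\chi_j^*\,\chi\,\chi_K\dd g$ be the multiplicity of the
irrep $U^j$ in $V\otimes U^K$.

\begin{lemma}[Bound on every retrieval]\label{lem:bound}
Let $\varphi$ be any polynomial, with weights $p_j$, and put
$f=\sum_j\sqrt{p_j}\,\chi_j$. For every isometry $R$, the quantity
(\ref{eq:fidelity}) is at most
\begin{equation}\label{eq:fest}
\begin{split}
\Fest(p)&:=\frac1{D^2}\sum_K\Big(\sum_j m_{Kj}\sqrt{p_j}\Big)^2\\
&\phantom{:}=\frac1{D^2}\int|\chi(g)|^2\,|f(g)|^2\dd g .
\end{split}
\end{equation}
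\end{lemma}

\emph{Proof.} Fix an irrep $K$, and set $X=\widehat e(U^K)$ and
$Y=(R\otimes I_K)\,\widehat\varphi(V\otimes U^K)$. Inserting the
definition of $e_g$ in Eq.~(\ref{eq:fourier}) gives
\begin{equation}\label{eq:XY}
X=\Tr_{\hilb H}Y .
\end{equation}
Split $\hilb H\otimes\hilb H_K$ into orthogonal irreducible subspaces of
$V\otimes U^K$, and let $\Pi$ be the projector on one of them, of type
$j$. On this subspace $V\otimes U^K$ acts as $U^j$, and $R$ is an
isometry, so
\begin{equation}\label{eq:normY}
\|Y\Pi\|^2=\|\widehat\varphi(U^j)\|^2=\frac{p_j}{d_j}.
\end{equation}
Since $\Pi$ commutes with $V\otimes U^K$, the operator $\Tr_{\hilb H}\Pi$
commutes with $U^K$. Its trace is $d_j$, so by Schur's lemma it equals
$(d_j/d_K)I_K$. Thus
\begin{equation}\label{eq:normX}
\|(I_{\hilb H}\otimes X)\Pi\|^2
=\Tr[X^\dagger X\,\Tr_{\hilb H}\Pi]=\frac{d_j}{d_K}\|X\|^2 .
\end{equation}
The projectors $\Pi$ sum to the identity, and $m_{Kj}$ of them have type
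$j$. Equations~(\ref{eq:ptrace}) and (\ref{eq:XY})--(\ref{eq:normX}) and
the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:key}
\begin{split}
\|X\|^2&=\sum_\Pi\big\langle(I_{\hilb H}\otimes X)\Pi,\,Y\Pi\big\rangle\\
&\le\frac{\|X\|}{\sqrt{d_K}}\sum_j m_{Kj}\sqrt{p_j}\,.
\end{split}
\end{equation}
Hence the weight $d_K\|X\|^2$ of the polynomial $e$ at $K$ is at most
$(\sum_jm_{Kj}\sqrt{p_j})^2$. Summing over $K$ with
Eq.~(\ref{eq:plancherel}) yields $F\le\Fest(p)$.

For the second line of Eq.~(\ref{eq:fest}), note that $\chi^*\chi_j$ is
the character of $V^*\otimes U^j$, and that its coefficient on $\chi_K$ is
$\int\chi_K^*\chi^*\chi_j\dd g=m_{Kj}^*=m_{Kj}$. Therefore
$\chi^*f=\sum_K(\sum_jm_{Kj}\sqrt{p_j})\chi_K$, and the $\chi_K$ are
orthonormal. \qed

\medskip
It remains to recognize $|f|^2$ as the error distribution of an estimate.
Choose one copy of $\hilb H_j$ in $(\mathbb C^d)^{\otimes N}$ for each
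$j\in\Irr$. With a second copy of $(\mathbb C^d)^{\otimes N}$ as an
ancilla, this defines the subspace
$\widetilde{\hilb H}=\bigoplus_{j\in\Irr}\hilb H_j\otimes\hilb H_j$.

\begin{theorem}[Optimal learning strategy \cite{learning}]\label{thm:main}
For a probability distribution $p$ on $\Irr$ and for $h\in G$, define in
$\widetilde{\hilb H}$ the vectors
\begin{equation}\label{eq:strategy}
\ket{\psi}=\bigoplus_{j\in\Irr}\sqrt{\frac{p_j}{d_j}}\,\Ket{I_j},\qquad
\ket{\eta_h}=\bigoplus_{j\in\Irr}\sqrt{d_j}\,\Ket{U^j_h}.
\end{equation}
Consider the strategy that stores
$\ket{\psi_g}=(U_g^{\otimes N}\otimes I)\ket\psi$, measures the POVM
$\ket{\eta_h}\bra{\eta_h}\dd h$, and performs $V_h$ on outcome $h$. Its
fidelity is $\Fest(p)$ for every $g$, and no retrieval from $\psi_g$ has
larger average fidelity. For a suitable $p$ this strategy is optimal among
all learning machines, and
\begin{equation}\label{eq:opt}
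F_{\rm opt}=\max_p\Fest(p)=\frac{s^2}{D^2},
\end{equation}
where $s$ is the largest singular value of the matrix $(m_{Kj})$ with
columns $j\in\Irr$.
\end{theorem}

\emph{Proof.} The orthogonality relations say that
$\int\ket{\eta_h}\bra{\eta_h}\dd h$ is the identity on
$\widetilde{\hilb H}$, so the POVM is normalized. The stored state is
$\ket{\psi_g}=\bigoplus_j\sqrt{p_j/d_j}\,\Ket{U^j_g}$, whence
$\langle\eta_h\ket{\psi_g}=f(h^{-1}g)$. The channel fidelity of $V_h$ with
$V_g$ is $|\chi(h^{-1}g)|^2/D^2$. By invariance of the Haar measure, the
strategy has fidelity
\begin{equation}\label{eq:attain}
\frac1{D^2}\int|\chi(h^{-1}g)|^2\,|f(h^{-1}g)|^2\dd h=\Fest(p).
\end{equation}
The $j$-th summand of $\psi_g$ has squared norm $p_j$, so this memory has
weights $p$, and by Lemma~\ref{lem:bound} no retrieval from it does
better. By Lemmas~\ref{lem:weights} and \ref{lem:bound}, an arbitrary
machine has $F\le\Fest(p)$ for some distribution $p$ on $\Irr$, and is
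therefore matched by the strategy with that $p$. Finally, $D^2\Fest(p)$ is
the squared norm of $(m_{Kj})$ applied to the unit vector $(\sqrt{p_j})$.
A matrix with nonnegative entries attains its operator norm on such a
vector, which proves Eq.~(\ref{eq:opt}). \qed

\medskip
The theorem contains Lemma~1, Lemma~2, and Theorem~1 of
Ref.~\cite{learning}. Since the fidelity of the optimal strategy does not
depend on $g$, the strategy is also optimal in the worst case over $g$.

As an illustration, take $V=U$ on a qubit. For $G={\rm SU}(2)$, the matrix
$(m_{Kj})$ joins neighboring spins in the list
$0,\frac12,\dots,\frac{N+1}2$. Thus $s$ is the largest eigenvalue of a
path with $N+2$ vertices, $s=2\cos[\pi/(N+3)]$, and
$F_{\rm opt}=\cos^2[\pi/(N+3)]$. For the phase shifts
$\exp(i\theta\sigma_z)$ the path has $2N+3$ vertices, and
$F_{\rm opt}=\cos^2[\pi/(2N+4)]$. These are the familiar problems of frame
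and phase estimation \cite{frames,clocks}. Both errors scale as $N^{-2}$,
as stated in Ref.~\cite{learning}, although the constants differ from the
asymptotic ones quoted there.

\subsection{Extension to $M>1$ output copies}\label{sec:many}

With several outputs one can score each copy separately or all copies
together. Both cases follow from Theorem~\ref{thm:main}.

\subsubsection{Learning with the single-copy fidelity}

Prepare all inputs but the $i$-th in a fixed state, and discard all
outputs but the $i$-th. What is left is a learning machine with target
$U$, so its fidelity is at most the value (\ref{eq:opt}) for $V=U$.
Running the optimal one-copy strategy and applying $U_h$ to every input
attains this value for all $i$ at once, whatever $M$ is.

\subsubsection{Learning with the global fidelity}

This is Theorem~\ref{thm:main} with $V=U^{\otimes M}$, $D=d^M$, and
$\chi(g)=(\Tr U_g)^M$. The form of the input state and the measurement are
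unchanged, and the machine performs $U_h^{\otimes M}$. Only the maximizing
distribution $p$ depends on $M$.

\medskip
{\bf Remark (nonidentical and projective representations).}
If the calls are to different representations $U^{(1)},\dots,U^{(N)}$,
replace $U^{\otimes N}$ by their tensor product in the definition of
$\Irr$, in Lemma~\ref{lem:weights}, and in Theorem~\ref{thm:main}. The
proofs are the same. Different output representations are already
included, since $V$ is arbitrary. If the representations are projective,
replace $G$ by the group of tuples consisting of $g$ and a unitary
representative of each call and each target at $g$. This group is compact,
its Haar measure projects onto that of $G$, and the representatives are
ordinary representations of it. The channels, and hence the fidelities,
are unaffected.

\section{Optimal inversion of the unknown unitary}\label{sec:inversion}

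Suppose now that the machine must retrieve $V_g^\dagger$, for example
$U_g^{\dagger\otimes M}$. Its fidelity $F'$ is given by
Eq.~(\ref{eq:fidelity}) with $V_g$ in place of $V_g^\dagger$. The change
of variable $g\to g^{-1}$ restores Eq.~(\ref{eq:fidelity}), now for the
polynomial $\varphi'_g=\varphi_{g^{-1}}$. Since
$(U^j_{g^{-1}})_{ab}=(U^j_g)_{ba}^*$, the weight of $\varphi'$ at the
complex conjugate of the irrep $j$ is $p_j$. Thus $f$ is replaced by
$f^*$, which leaves the integral in Eq.~(\ref{eq:fest}) unchanged, and
Lemma~\ref{lem:bound} gives
\begin{equation}
F'\le\Fest(p).
\end{equation}
The strategy of Theorem~\ref{thm:main}, with $V_h^\dagger$ performed on
outcome $h$, attains this bound by Eq.~(\ref{eq:attain}), because the
fidelity of $V_h^\dagger$ with $V_g^\dagger$ is again
$|\chi(h^{-1}g)|^2/D^2$. Inversion and learning therefore share their
optimal fidelity, input state, and measurement.

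This includes the application, made in Ref.~\cite{learning}, to
communication without a shared reference frame \cite{bartlett}. There the
receiver holds a token of the sender's frame together with a message
$\rho$, in the joint state
$\int\ket{\varphi_g}\bra{\varphi_g}\otimes V_g\rho V_g^\dagger\dd g$.
After decoding with $R$, the channel fidelity of the whole transmission
with the identity is $F'$. It is therefore optimal to send the token
(\ref{eq:strategy}) with the maximizing $p$, measure it, and undo the
estimated transformation.

\section{Conclusions}\label{sec:conclusions}

We have derived the optimal learning and inversion of a group
transformation, for all $N$ and $M$, from the single inequality
(\ref{eq:key}). The inequality sees a storing circuit only through the
Fourier weights of its memory state. Those weights can always be
reproduced by parallel calls, and one fixed measurement then attains the
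bound for every target. The group structure enters through the Plancherel
formula and through Schur's lemma in Eq.~(\ref{eq:normX}). Some structure
is needed, since estimation is not optimal for learning an isometry
\cite{isometry}. It would be interesting to know whether the same argument
on a homogeneous space gives sharp bounds in such cases.

\end{document}
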